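\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand\R{\mathbb{R}}
\newcommand\Uc{\mathcal{U}}
\newcommand\Mc{\mathcal{M}}
\newcommand\Tc{\mathcal{T}}
\newcommand\Dc{\mathcal{D}}
\newcommand\Ex{\mathbb{E}}
\newcommand\Kinf{\mathcal{K}_\infty}
\newcommand\eps{\varepsilon}
\newcommand\one{\mathbf{1}}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\title{Characterizations of strong input-to-state stability\\ for wave equations with nonlinear damping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize strong input-to-state stability (sISS) of the wave equation $u_{tt}-\Delta u+g(u_t)=h$ on a bounded open subset of $\R^N$, $N\ge3$, for inputs that are bounded in time with values in $L^k$, $k\ge 2N/3$. The damping $g$ is strictly increasing, and its growth exponent at infinity stays between $m>1$ and an arbitrary $p<\infty$. No symmetry is assumed. Let $a(F)\le b(F)$ be the two speeds, one for each direction of motion, at which the friction has magnitude $F$. We prove that the system is sISS if $b(F)^2=O(Fa(F))$. For $m>(N+1)/(N-1)$ this condition is also necessary: when it fails, an arbitrarily small bounded input makes every trajectory unbounded. For $g(v)=v_+^p-v_-^m$ it reads $m\ge 2p/(p+1)$. Uniform ISS, in contrast, holds exactly when $g$ has at most critical Sobolev growth. In dimension three we also prove sISS, with no upper bound on $g$, whenever $g$ grows in both directions at least like a power larger than five.
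\end{abstract}

\section{Introduction}

Input-to-state stability (ISS) \cite{Son89} of an ordinary differential equation is equivalent to many apparently weaker properties \cite{SoW96}. Mironchenko and Wirth \cite{MiW18} showed that in infinite dimensions these properties separate into several levels. Directly below ISS they placed strong ISS (sISS), in which the transient may depend on the initial state itself and not only on its norm. A still weaker notion is studied in \cite{Sch19}.

A basic nonlinear system on which to test this hierarchy is the damped wave equation
\begin{equation}\label{eq:wave}
u_{tt}-\Delta u+g(u_t)=h\ \text{ in }(0,\infty)\times\Omega,\qquad u=0\ \text{ on }(0,\infty)\times\partial\Omega,
\end{equation}
where $\Omega\subset\R^N$ is bounded and $g$ is increasing. Whether a bounded force $h$ can drive the energy to infinity is known as the resonance problem. It goes back to Prodi \cite{Pro56} and Prouse \cite{Pro65}. If $g$ behaves like $|v|^{p-1}v$, resonance is excluded for $(N-2)p\le N+2$, see \cite{BiH80,Har85,Har19}. Haraux \cite[Problem 5.1]{Har15} asks what happens for larger $p$, and lists partial results that need additional conditions on the force. Decay rates for the unforced supercritical equation are given in \cite{HaT22}. ISS estimates for localized and boundary damping in low dimensions can be found in \cite{KMC20,CMM20}.

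This leaves the general questions. Which friction laws make \eqref{eq:wave} ISS, which make it only sISS, and which allow resonance? Is fast growth of $g$ an obstruction at all?

We show that growth decides only whether stability is uniform. Resonance is decided by the balance between the two directions of motion. For $F>0$ put
\begin{equation}\label{eq:ab}
a(F):=\min\{g^{-1}(F),-g^{-1}(-F)\},\qquad b(F):=\max\{g^{-1}(F),-g^{-1}(-F)\},
\end{equation}
and consider the \emph{balance condition}
\begin{equation}\label{eq:B}
\limsup_{F\to\infty}\frac{b(F)^2}{F\,a(F)}<\infty. \tag{B}
\end{equation}
Let $N\ge3$, let the inputs be bounded in $L^k(\Omega)$ with $k\ge 2N/3$, and let the growth exponent of $g$ stay between $m>1$ and $p<\infty$. \textit{Then \eqref{eq:B} implies sISS, and for $m>(N+1)/(N-1)$ it is equivalent to sISS and to the absence of resonance (Theorem~\ref{thm:main}).} The condition involves neither the dimension nor the domain. It holds for every odd $g$ in this class, so the case $N=3$ of Haraux's problem is a special case. It also allows very different growth on the two half-lines, and it shows that adding friction in one direction can destroy stability. For $N=3$ we prove in addition that \textit{no upper bound on $g$ is needed if $g$ grows at least like a power larger than five (Theorem~\ref{thm:fast}).}

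The meaning of \eqref{eq:B} can be explained informally. A dent of width $\lambda$ that is held by a friction force $F$ has depth $\lambda^2F$, and it needs the time $\lambda^2F/a(F)$ to relax. A wave that deepens it must move in the other direction with speed $\lambda F$. Such a wave is absorbed unless $\lambda F\lesssim b(F)$. So $b^2/(Fa)$ is the longest lifetime of a dent that waves can produce.

The sufficiency proof rests on a mean value inequality for the dissipation, valid for every monotone $g$. We combine it with harmonic replacement and iteration over scales, as in elliptic regularity theory \cite{Gia83}, and with a pointwise argument of Hedberg \cite{Hed72}. For necessity we superpose a large number of focusing wave trains with independent phases. Absorption of focusing oscillations by nonlinear damping, and the role of the exponent $(N+1)/(N-1)$ in it, were studied by Joly, M\'etivier and Rauch \cite{JMR95}.

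Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} states the results and reduces them to the propositions proved afterwards. Section~\ref{sec:mean} contains the mean value inequality, Section~\ref{sec:siss} the proof of sISS, and Section~\ref{sec:counter} the counterexamples. Dampings of arbitrary growth are treated in Section~\ref{sec:fast}.

\section{Preliminaries}\label{sec:prelim}

Let $N\ge3$ and let $\Omega\subset\R^N$ be nonempty, open and bounded. No regularity of $\partial\Omega$ is required. The state is $U=(u,v)$ with $v=u_t$, in the space
\[
X:=H^1_0(\Omega)\times L^2(\Omega),\qquad \|U\|^2:=\int(|\nabla u|^2+v^2).
\]
Fix $k\in[2N/3,\infty]$. The input space $\Uc$ consists of the measurable functions $h$ on $\R_+\times\Omega$ with $\|h\|:=\operatorname{ess\,sup}_t\|h(t)\|_{L^k}<\infty$. For $N=3$ the usual choice $k=2$ is allowed.

Throughout the paper $g:\R\to\R$ is continuous and strictly increasing, $g(0)=0$, and $v^2\le C(1+g(v)v)$.

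\textbf{Notation:} We write $j(v):=\int_0^vg$ and $G(s):=\max\{g(s),-g(-s)\}$, so that $a=G^{-1}$. Further, $s_\pm:=\max\{\pm s,0\}$, and $\avg_S$ is the mean value over $S$. Functions on $\Omega$ are extended by zero. The ball $B_r=B_r(x_0)$ may have any center $x_0\in\R^N$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $N,\Omega,k,g$. The comparison classes $\Kinf$, $\mathcal{L}$, $\mathcal{KL}$ are those of \cite{MiW18}.

Most of our results use the following hypothesis.

\begin{assumption}\label{ass}
There are $v_0>0$ and $1<m\le p<\infty$ such that
\begin{equation}\label{eq:index}
s^m\le \frac{g(sv)}{g(v)}\le s^p\qquad\text{for all } s\ge1,\ |v|\ge v_0 .
\end{equation}
\end{assumption}

Put $F_0:=G(v_0)$. Under Assumption~\ref{ass} the functions $|g(\pm s)|/s$ and $G(s)/s$ increase for $s\ge v_0$, and
\begin{equation}\label{eq:doubling}
j(v)\le g(v)v\le C(1+j(v)),\qquad s^{1/p}\le\frac{a(sF)}{a(F)},\ \frac{b(sF)}{b(F)}\le s^{1/m}\quad(s\ge1,\ F\ge F_0).
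\end{equation}

\subsection{Solutions}

We use the following theorem of Brezis and Browder \cite{BrB79}. If $T\in L^1(\Omega)\cap H^{-1}(\Omega)$, $f\in H^1_0(\Omega)$, and $Tf$ is bounded below by an integrable function, then $Tf\in L^1$ and $\langle T,f\rangle=\int Tf$.

It implies that $(u,v)\mapsto(-v,-\Delta u+g(v))$ is monotone on the dense domain
\[
D:=\{(u,v)\in H^1_0\times H^1_0:\ g(v)\in L^1,\ -\Delta u+g(v)\in L^2\}.
\]
This operator is maximal, because $v-\Delta v+g(v)=f$ is solvable for each $f\in H^{-1}$ (truncate $g$ and apply Vitali's theorem). By \cite[Chapter III]{Bre73}, equation \eqref{eq:wave} defines a forward complete control system $\Sigma=(X,\Uc,\phi)$ with
\begin{equation}\label{eq:contr}
\|\phi(t,U_0,h)-\phi(t,\tilde U_0,\tilde h)\|\le\|U_0-\tilde U_0\|+\int_0^t\|h-\tilde h\|_{L^2}.
\end{equation}
A solution is \emph{strong} if it is locally Lipschitz in $X$ and, for almost all $t$, lies in $D$ and satisfies \eqref{eq:wave}. This is the case if $U_0\in D$ and $h\in W^{1,1}_{\rm loc}(\R_+,L^2)$.

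Strong solutions satisfy $\frac12\frac{d}{dt}\|U\|^2=\int(h-g(v))v$. Hence
\begin{equation}\label{eq:energy}
\|U(t)\|^2+\int_s^t\!\!\int g(v)v\le\|U(s)\|^2+C(t-s)(1+\|h\|^2).
\end{equation}
If $g(v)u\in L^1$ and $\psi=\psi(x)$ is smooth, testing with $\psi u$ gives
\begin{equation}\label{eq:mult}
\frac{d}{dt}\int\psi uv+\int\psi|\nabla u|^2-\frac12\int u^2\Delta\psi=\int\psi\big(v^2+hu-g(v)u\big).
\end{equation}
By distinguishing the cases $|v|\ge\delta|u|$ and $|v|<\delta|u|$ one finds
\begin{equation}\label{eq:young}
|g(v)u|\le\delta^{-1}g(v)v+|u|\,G(\delta|u|)\qquad(\delta>0).
\end{equation}

\subsection{Stability notions}

\begin{definition}
The system $\Sigma$ has one of the following properties if there are $\sigma,\gamma\in\Kinf$ for which the corresponding statement holds.
\begin{enumerate}[(i)]
\item \emph{ISS:} $\|\phi(t,U_0,h)\|\le\beta(\|U_0\|,t)+\gamma(\|h\|)$ for all $t,U_0,h$, with some $\beta\in\mathcal{KL}$. If this is required only for $h=0$, then $\Sigma$ is \emph{0-UGAS}.
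\item \emph{sISS:} $\|\phi(t,U_0,h)\|\le\beta(U_0,t)+\gamma(\|h\|)$ for all $t,U_0,h$, where $\beta(U_0,t)\le\sigma(\|U_0\|)$ and $\beta(U_0,\cdot)\in\mathcal L$ for $U_0\ne0$.
\item \emph{Uniform global stability (UGS):} $\|\phi(t,U_0,h)\|\le\sigma(\|U_0\|)+\gamma(\|h\|)$ for all $t,U_0,h$.
\item \emph{Asymptotic gain (AG):} $\limsup_{t\to\infty}\|\phi(t,U_0,h)\|\le\gamma(\|h\|)$ for all $U_0,h$.
\item \emph{Strong limit property (sLIM):} for all $\eps>0$ and $U_0$ there is $\tau$ such that $\min_{t\le\tau}\|\phi(t,U_0,h)\|\le\eps+\gamma(\|h\|)$ for all $h$. If $\tau$ can be chosen uniformly for $U_0$ in bounded sets, this is the \emph{uniform limit property (ULIM)}.
\end{enumerate}
We call $\Sigma$ \emph{resonant} if for every $\eps>0$ there is an input with $|h|\le\eps$ almost everywhere for which all trajectories are unbounded in $X$.
\end{definition}

\begin{proposition}[{\cite[Theorems 5 and 12]{MiW18}}]\label{prop:MW}
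For a forward complete control system, ISS is equivalent to ULIM\,$\wedge$\,UGS, and sISS is equivalent to sLIM\,$\wedge$\,UGS.
\end{proposition}

\subsection{Three classical inequalities}

Let $M$ be the centered Hardy--Littlewood maximal operator. For $u\in H^1_0(\Omega)$, almost every $x$ and all $\rho>0$, the Riesz potential estimate of \cite{Hed72} gives
\begin{equation}\label{eq:hedberg}
|u(x)|\le\avg_{B_\rho(x)}|u|+C\rho\,M|\nabla u|(x),\qquad |u(x)|\le C\,M|\nabla u|(x).
\end{equation}
The Fefferman--Stein inequality \cite{FeS71} reads $\int(Mf)^2\psi\le C\int f^2M\psi$. A positive superharmonic $\psi$ satisfies $M\psi\le\psi$, and therefore
\begin{equation}\label{eq:FS}
\int(Mf)^2\psi\le C\int f^2\psi .
\end{equation}
Finally, let $\Phi$ be continuous and nondecreasing with $\Phi(0)=0$ and $\Phi(2s)\le C\Phi(s)$. For independent centered random variables $\xi_i$ we have by \cite[Theorem 21.1]{Bur73}
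\begin{equation}\label{eq:burk}
\Ex\,\Phi\Big(\Big|\sum\xi_i\Big|\Big)\le C\,\Phi\Big(\Big(\sum\Ex\xi_i^2\Big)^{1/2}\Big)+C\sum\Ex\,\Phi(|\xi_i|).
\end{equation}

\section{Motivation and main result}\label{sec:main}

The classical proofs of boundedness use \eqref{eq:mult} with $\psi=1$ and estimate $\int g(v)u$ by the Sobolev inequality. The resulting bounds are uniform on balls of $X$. The next theorem shows that such bounds cannot go beyond the critical exponent, so that sISS is the appropriate notion there. Its implication (iii)\,$\Rightarrow$\,(i) is essentially classical, cf. \cite{Har19}.

\begin{theorem}\label{thm:iss}
Under Assumption~\ref{ass} the following statements are equivalent:
\begin{enumerate}[(i)]
\item $\Sigma$ is ISS.
\item $\Sigma$ is 0-UGAS.
\item $G(s)=O(s^{(N+2)/(N-2)})$ as $s\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)\,$\Rightarrow$\,(ii) is trivial, (ii)\,$\Rightarrow$\,(iii) is Lemma~\ref{lem:notugas}, and (iii)\,$\Rightarrow$\,(i) is Proposition~\ref{prop:siss}(ii).
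\end{proof}

Our main result is the following characterization.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold with $m>\frac{N+1}{N-1}$. Then the following statements are equivalent:
\begin{enumerate}[(i)]
\item $\Sigma$ is sISS.
\item $\Sigma$ is UGS.
\item $\Sigma$ is AG.
\item $\Sigma$ is not resonant.
\item $g$ satisfies the balance condition \eqref{eq:B}.
\end{enumerate}
The implication (v)\,$\Rightarrow$\,(i) holds for every $m>1$.
\end{theorem}

\begin{proof}
By the definitions, (i) implies (ii) and (iii), and each of these implies (iv). The implication (iv)\,$\Rightarrow$\,(v) is Proposition~\ref{prop:res}, and (v)\,$\Rightarrow$\,(i) is Proposition~\ref{prop:siss}(i).
\end{proof}

In particular, a damping that satisfies Assumption~\ref{ass} gives sISS in all dimensions $N\ge3$ if and only if it satisfies \eqref{eq:B}. For $N=3$ the hypothesis $m>2$ forces \eqref{eq:B}, so all five statements are true. The resonant alternative of the theorem occurs for every $N\ge4$.

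\begin{corollary}\label{cor}
Let $g(v)=v_+^p-v_-^m$ with $1<m\le p$.
\begin{enumerate}[(i)]
\item $\Sigma$ is ISS if and only if $(N-2)p\le N+2$.
\item If $m\ge\frac{2p}{p+1}$, then $\Sigma$ is sISS. This holds for all $p$ if $m\ge2$.
\item If $m<\frac{2p}{p+1}$ and $(N-3)p>N+1$, then $\Sigma$ is resonant.
\end{enumerate}
\end{corollary}

\begin{proof}
For $F\ge1$ we have $a(F)=F^{1/p}$ and $b(F)=F^{1/m}$, so \eqref{eq:B} means $2/m\le1+1/p$. Apply Theorems~\ref{thm:iss} and~\ref{thm:main}. For (iii) with $m\le\frac{N+1}{N-1}$, see Remark~\ref{rem:softer}.
\end{proof}

For example, let $N=4$ and $m=7/4$. The system is ISS for $p\le3$, it is sISS but not ISS for $3<p\le7$, and it is resonant for $p>7$.

The last result does not use Assumption~\ref{ass}. It covers exponential and faster growth, with any asymmetry.

\begin{theorem}\label{thm:fast}
Let $N=3$, and suppose that $|v|^{m+1}\le C(1+g(v)v)$ for some $m>5$. Then $\Sigma$ is sISS, and it is not ISS.
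\end{theorem}

The proof is given in Section~\ref{sec:fast}.

\section{A mean value inequality for the dissipation}\label{sec:mean}

In this section only the monotonicity of $g$ is used, and the constants depend neither on $g$ nor on $\Omega$. We show that $x\mapsto\int j(v(t,x))\,dt$ is subharmonic, up to errors that do not involve $g$.

Let $\Pi_r$ be the orthogonal projection of $H^1_0(\Omega)$ onto $H^1_0(B_r\cap\Omega)$. Note that $\int|\nabla\Pi_rf|^2\le\int_{B_r}|\nabla f|^2$.

\begin{lemma}\label{lem:harm}
Let $f\in H^1_0(\Omega)$ and $z:=f-\Pi_rf$. For every convex $\Phi\ge0$ with $\Phi(0)=0$,
\begin{equation}\label{eq:harm}
\int_{B_r}\Phi(z)\le\frac rN\int_{\partial B_r}\Phi(f).
\end{equation}
Moreover, $\sup_{B_{r/2}}z^2\le Cr^{-N}\int_{B_r}z^2$, and $\int_{B_s}|\nabla z|^2\le Cs^{-2}\int_{B_{2s}}z^2$ for $2s\le r$.
\end{lemma}

\begin{proof}
By approximating $\Phi$ from below we may assume that $\Phi'$ is bounded and Lipschitz. Let $\chi\ge0$ be Lipschitz and vanish outside $B_r$. Then $\chi\Phi'(z)\in H^1_0(B_r\cap\Omega)$ is orthogonal to $z$, whence $\int\nabla\Phi(z)\cdot\nabla\chi\le0$. Take $\chi=(r^2-|x-x_0|^2)_+/(2N)$ and integrate by parts. Since $z=f$ on $\partial B_r$, this gives \eqref{eq:harm}. Orthogonality to $\chi z$ shows that $z^2$ is subharmonic in $B_r$, and orthogonality to $\chi^2z$ gives the gradient estimate.
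\end{proof}

Consider a strong solution on $[t_0,T]$. For $\tau>0$ we average its velocity forward in time:
\begin{equation}\label{eq:W}
W(t):=\frac1\tau\int_t^Te^{(t-s)/\tau}v(s)\,ds,\qquad y:=u+\tau W .
\end{equation}
Then $W$ is Lipschitz with values in $H^1_0$, and $y_t=W$, $\tau W_t=W-v$, $W(T)=0$. For $\Phi$ as in Lemma~\ref{lem:harm}, Jensen's inequality gives, at almost every $x$,
\begin{equation}\label{eq:jensen}
\int_{t_0}^T\Phi(W)\,dt\le\int_{t_0}^T\Phi(v)\,dt,\qquad \tau\,\Phi(W(t_0))\le\int_{t_0}^T\Phi(v)\,dt .
\end{equation}

\begin{lemma}\label{lem:identity}
Let $\psi=\psi(x)$ be smooth. Let either $\Pi=0$, or $\Pi=\Pi_r$ and $\psi=1$ on $B_r$. Put $H:=W-\Pi W$ and
\[
Q:=\frac12\int\psi\big(v^2+|\nabla u|^2-|\nabla y|^2\big)+\frac12\int|\nabla\Pi y|^2-\int\psi vH-\tau\int W\nabla\psi\cdot\nabla y .
\]
Then $Q(T)=\frac12\int\psi v(T)^2+\frac12\int|\nabla\Pi u(T)|^2$, and for almost all $t$
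\begin{multline}\label{eq:identity}
Q'+\tau\int\big(\psi|\nabla W|^2-|\nabla\Pi W|^2+(2W-v)\nabla\psi\cdot\nabla W\big)+\langle g(v),\psi(v-H)\rangle\\
=\int\psi h(v-H)-\int\psi vH_t .
\end{multline}
\end{lemma}

\begin{proof}
Test \eqref{eq:wave} with $\psi(v-H)=\psi(v-W)+\Pi W$. The inertial term is $\frac{d}{dt}\int\psi(\frac12v^2-vH)+\int\psi vH_t$. Since $u=y-\tau W$ and $v-W=-\tau W_t$, the three elastic terms are
\begin{align*}
\int\psi\nabla u\cdot\nabla(v-W)&=\frac12\frac d{dt}\int\psi(|\nabla u|^2-|\nabla y|^2)+\tau\int\psi|\nabla W|^2,\\
\int(v-W)\nabla\psi\cdot\nabla u&=-\tau\frac d{dt}\int W\nabla\psi\cdot\nabla y+\tau\int(W+\tau W_t)\nabla\psi\cdot\nabla W,\\
\int\nabla u\cdot\nabla\Pi W&=\frac12\frac d{dt}\int|\nabla\Pi y|^2-\tau\int|\nabla\Pi W|^2 .
\end{align*}
Adding these gives \eqref{eq:identity}.
\end{proof}

For a strong solution, an interval $I=[t_0,t_1]$ and a ball $B_\rho(x_0)$, define
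\begin{gather*}
E_\rho(t):=\rho^{2-N}\int_{B_\rho}(|\nabla u|^2+v^2)+\rho^{-N}\int_{B_\rho}u^2,\\
J_\rho:=\rho^{2-N}\int_I\int_{B_\rho}j(v),\qquad R_\rho:=\rho^{2-N}\int_I\int_{B_\rho}(\rho^{-1}v^2+\rho h^2).
\end{gather*}

\begin{proposition}\label{prop:step}
There is $C_1=C_1(N)$, and for each $\theta\in(0,\frac1{16}]$ there is $C_\theta\ge1$, such that
\begin{align}
J_{\theta\rho}&\le C_1J_\rho+C_\theta\big(E_\rho(t_0)+R_\rho\big),\label{eq:stepJ}\\
\sup_IE_{\theta\rho}&\le C_1\sup_IE_\rho+C_\theta\big(J_\rho+E_\rho(t_0)+R_\rho\big).\label{eq:stepE}
\end{align}
\end{proposition}

\begin{proof}
The function $u(\rho t,\rho x)/\rho$ solves \eqref{eq:wave} on a rescaled domain, with damping $\rho g$ and input $\rho h(\rho t,\rho x)$. This scaling multiplies $E$, $J$ and $R$ by the same factor $\rho^{-2}$. So we may assume $\rho=1$.

Fix $T\in I$ and $r\in(0,\frac12)$. Apply Lemma~\ref{lem:identity} with $\tau=1$, $\Pi=\Pi_r$ and $\psi=\chi^2$, where $\chi\in C_c^\infty(B_1)$ equals $1$ on $B_{1/2}$. Since $\nabla\psi=0$ on $B_r$, all $f\in H^1_0$ and $e\in L^2$ satisfy
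\[
\int\big(\psi|\nabla f|^2-|\nabla\Pi f|^2+e\nabla\psi\cdot\nabla f\big)\ge\int_{B_1\setminus B_r}\big(\chi^2|\nabla f|^2+2e\chi\nabla\chi\cdot\nabla f\big)\ge-C\int_{B_1}e^2 .
\]
We use this with $f=W$ in \eqref{eq:identity}. We also use it with $f=y$, and obtain
\[
Q(t_0)\le CE_1(t_0)+C\int_{B_1}(W^2+H^2)(t_0).
\]

Put $\mathcal J(x):=\int_{t_0}^Tj(v)\,dt$ and $\mathcal V(x):=\int_{t_0}^Tv^2dt$. By convexity, $g(v)(v-H)\ge j(v)-j(H)$. Outside $B_r$ we have $H=W$, so the time integral of $j(v)-j(H)$ is nonnegative there by \eqref{eq:jensen}. Inside $B_r$, \eqref{eq:harm} and \eqref{eq:jensen} give for almost every $r$
\[
\int_{t_0}^T\!\!\int_{B_r}j(H)\le\frac rN\int_{\partial B_r}\mathcal J,\qquad \int_{B_r}H(t_0)^2+\int_{t_0}^T\!\!\int_{B_r}(H^2+H_t^2)\le C\int_{\partial B_r}\mathcal V .
\]
In particular the Brezis--Browder theorem applies to the pairing in \eqref{eq:identity}. Integration of \eqref{eq:identity} over $[t_0,T]$ yields the mean value inequality
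\begin{equation}\label{eq:mv}
\frac12\int_{B_r}\big(v^2+|\nabla\Pi_ru|^2\big)(T)+\int_{B_r}\mathcal J-\frac rN\int_{\partial B_r}\mathcal J\le C\big(E_1(t_0)+R_1\big)+C\int_{\partial B_r}\mathcal V .
\end{equation}

The two terms with $\mathcal J$ add up to $-\frac1Nr^{N+1}\frac d{dr}\big(r^{-N}\int_{B_r}\mathcal J\big)$. Take $T=t_1$, divide by $r^{N+1}$ and integrate over $(\theta,\frac12)$. This gives $J_\theta\le2^N\theta^2J_1+C_\theta(E_1(t_0)+R_1)$, and so \eqref{eq:stepJ}.

For any $T\in I$, choose $r\in(\frac14,\frac12)$ such that \eqref{eq:mv} holds and $\int_{\partial B_r}(\mathcal J+\mathcal V)\le4(J_1+R_1)$. Then the first integral in \eqref{eq:mv} is at most $C(J_1+E_1(t_0)+R_1)$. By Poincar\'e's inequality, so is $\int(\Pi_ru(T))^2$. For $z:=u(T)-\Pi_ru(T)$, Lemma~\ref{lem:harm} gives
\[
\theta^{2-N}\int_{B_\theta}|\nabla z|^2+\theta^{-N}\int_{B_\theta}z^2\le C\sup_{B_{1/8}}z^2\le CE_1(T)+C\int(\Pi_ru(T))^2,
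\]
with $C$ independent of $\theta$. This proves \eqref{eq:stepE}.
\end{proof}

\section{Strong ISS}\label{sec:siss}

\subsection{From ultimate bounds to stability}

We first isolate the estimates that have to be proved. A state is called \emph{smooth} if it lies in $C_c^\infty(\Omega)\times C_c^\infty(\Omega)$.

\begin{lemma}\label{lem:ult}
Suppose there are a constant $C$, a function $\omega_0$ with $\omega_0(\delta)\to0$ as $\delta\to0$, and times $t(U_0)$ with $t(0)=0$, with the following property. Every strong solution with smooth initial state $U_0$ satisfies, for $t\ge t(U_0)$,
\[
\|U(t)\|\le C(1+\|h\|^2),\qquad\text{and}\qquad\int|u(t)|\,G(\delta|u(t)|)\le\omega_0(\delta)\quad\text{if }\|h\|\le1,\ \delta\le1 .
\]
Then $\Sigma$ is sISS. If $t(U_0)$ is bounded on bounded subsets of $X$, then $\Sigma$ is ISS.
\end{lemma}

\begin{proof}
Mollification in time does not increase $\|h\|$. By \eqref{eq:contr}, the estimates below therefore extend from strong solutions to all inputs.

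Let $\|h\|\le1$ and let $I\subset[t(U_0),\infty)$ be an interval of length $\ell$. The energy identity gives $\int_I\int g(v)v\le C(1+\ell\|h\|)$. We also have $v^2\le\delta+C_\delta g(v)v$. Hence \eqref{eq:mult} with $\psi=1$ and \eqref{eq:young} yield
\[
\avg_I\|U\|^2\le C(\delta+\omega_0(\delta))+C_\delta(\ell^{-1}+\|h\|)\qquad\text{for all }\delta\in(0,1].
\]
So there is $\omega\in\Kinf$, independent of $U_0$, with
\begin{equation}\label{eq:small}
\min_I\|U\|\le\omega(\ell^{-1})+\omega(\|h\|).
\end{equation}

Take $U_0=0$ and $\ell=\|h\|^{-1/2}$. By \eqref{eq:contr}, the norm grows by at most $C\ell\|h\|$ in time $\ell$. Thus $\|\phi(t,0,h)\|\le2\omega(\|h\|^{1/2})+C\|h\|^{1/2}$ for all $t$. For $\|h\|\ge1$ we have the bound $C\|h\|^2$. Since $\|\phi(t,U_0,h)\|\le\|U_0\|+\|\phi(t,0,h)\|$, the system is UGS.

Given any state and $\eps>0$, choose a smooth $U_0$ within distance $\eps/2$, and $\ell$ with $\omega(\ell^{-1})\le\eps/2$. By \eqref{eq:small} and \eqref{eq:contr}, sLIM holds with $\tau=t(U_0)+\ell$ and $\gamma(s)=\omega(s)+Cs^2$. Under the additional hypothesis this is ULIM. Now apply Proposition~\ref{prop:MW}.
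\end{proof}

\subsection{A decreasing family of sets}

In this subsection Assumption~\ref{ass} and \eqref{eq:B} are in force. For large $K$ and $0<\rho\le1$, define $F_\rho\ge F_0$ and $A_\rho=A_\rho(K)$ by
\begin{equation}\label{eq:A}
A_\rho=\rho^2F_\rho=K\,a(F_\rho).
\end{equation}
This is possible, in exactly one way, because $F/a(F)$ increases continuously to infinity. In the picture from the introduction, $A_\rho$ is the depth of a dent of width $\rho$ whose lifetime is $K$.

For $\theta\le1$ we have $F_{\theta\rho}\ge\theta^{-2}F_\rho$, and $F_1\ge cK$. So \eqref{eq:doubling} gives
\begin{equation}\label{eq:Aprop}
A_{\theta\rho}\ge\theta^{-2/p}A_\rho,\qquad A_1\ge cK^{1+1/p},\qquad A_\rho(K/2)\ge2^{-m/(m-1)}A_\rho(K).
\end{equation}
Fix $\theta\le\frac1{16}$ with $(C_1+1)\theta^{4/p}\le\frac14$, and put $\rho_i:=\theta^i$. Define
\[
\Mc_K:=\big\{U\in X:\ \|U\|\le K,\ \ E_{\rho_i}\le A_{\rho_i}(K)^2\text{ for all }i\ge0\text{ and all centers }x_0\big\}.
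\]
These sets increase with $K$, and every smooth state lies in one of them.

\begin{proposition}\label{prop:half}
There are constants $\nu$ and $C_*$ with the following property. If $K\ge C_*(1+\|h\|^2)$ and a strong solution has $U(0)\in\Mc_K$, then $U(\nu K)\in\Mc_{K/2}$. Moreover,
\begin{equation}\label{eq:onwindow}
\|U(t)\|\le CK,\qquad\int|u(t)|\,G(|u(t)|/K)\le CK^2\qquad(0\le t\le\nu K).
\end{equation}
\end{proposition}

\begin{proof}
Let $\nu\ge1$, $L:=\nu K$ and
\[
\eta:=K^{-1/2}+K^{-2/p}+(1+\|h\|^2)/K .
\]
We shall choose first $\nu$ and then $C_*$, so we may assume that $K$ is large and $\nu\eta\le1$. The constants $C$ below do not depend on $\nu$, $K$ or $h$. By \eqref{eq:energy},
\begin{equation}\label{eq:global}
\sup_{[0,L]}\|U\|^2+\int_0^L\!\!\int g(v)v\le CK^2 .
\end{equation}
Fix $x_0$ and $I=[t_0,L]$ with $0\le t_0\le L$. Put $Z_\rho:=\sup_IE_\rho+C_\theta J_\rho$.

\textbf{Step 1: the error term.} This is the only step that uses \eqref{eq:B}. Write $F=F_\rho$, $a=a(F)$, $b=b(F)$. Since $|g(v)/v|\ge F/b$ for $|v|\ge b$, every $v\in\R$ satisfies
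\[
\rho^{-1}v^2\le\frac b{\rho F}\big(F|v|+g(v)v\big),\qquad\text{and}\qquad\frac b{\rho F}=\frac b{\sqrt{KaF}}\le CK^{-1/2}.
\]
Suppose that $g(a)=F$; the case $g(-a)=-F$ is symmetric. Then $Fv_+\le Fa+g(v)v$. Since $|v|=2v_+-u_t$, we get at almost every $x$
\[
\int_IF|v|\,dt\le2LFa+2\int_Ig(v)v\,dt+F\,|u(L)-u(t_0)| .
\]
Integrate over $B_\rho$, and use \eqref{eq:doubling} and $\rho^2LFa=\nu A_\rho^2$. This gives
\[
\rho^{1-N}\int_I\int_{B_\rho}v^2\le CK^{-1/2}\Big(J_\rho+\nu A_\rho^2+A_\rho\sup_IE_\rho^{1/2}\Big).
\]
By H\"older's inequality, $\rho^{3-N}\int_{B_\rho}h^2\le C\rho^{3-2N/k}\|h\|^2\le C\|h\|^2$. Since $A_\rho\ge cK$, we conclude that
\begin{equation}\label{eq:R}
R_\rho\le CK^{-1/2}Z_\rho+C\nu\eta A_\rho^2 .
\end{equation}

\textbf{Step 2: iteration over scales.} Proposition~\ref{prop:step} gives $Z_{\theta\rho}\le(C_1+1)Z_\rho+C(E_\rho(t_0)+R_\rho)$. Put $z_i:=Z_{\rho_i}/A_{\rho_i}^2$ and $e_i(t):=E_{\rho_i}(t)/A_{\rho_i}^2$. By \eqref{eq:Aprop}, \eqref{eq:R} and the choice of $\theta$, we have $z_{i+1}\le\frac12z_i+C(e_i(t_0)+\nu\eta)$ for large $K$. Also $z_0\le C\eta$ by \eqref{eq:global} and \eqref{eq:Aprop}. Therefore
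\begin{equation}\label{eq:prop}
z_i\le C\sum_{l<i}2^{l-i}e_l(t_0)+C\nu\eta .
\end{equation}
For $t_0=0$ we have $e_l(0)\le1$. Thus, with $I=[0,L]$,
\begin{equation}\label{eq:morrey}
\sup_{[0,L]}E_{\rho_i}+J_{\rho_i}\le CA_{\rho_i}^2\qquad\text{for all }i\text{ and }x_0 .
\end{equation}

\textbf{Step 3: a substitute for the Sobolev inequality.} Fix $t\in[0,L]$ and write $\mu:=M|\nabla u(t)|$. By \eqref{eq:morrey} and \eqref{eq:hedberg}, $|u|\le C(A_\rho+\rho\mu)$ almost everywhere, for all $\rho\le1$. Where $\mu\ge A_1$, choose $\rho$ with $A_\rho=\rho\mu$. Elsewhere choose $\rho=1$. In both cases
\[
|u|\le C_2Ka(F_\rho)\qquad\text{and}\qquad|u|\le C\rho\mu .
\]
For $s\le a(F_\rho)$ we have $G(s)\le F_0+sF_\rho/a(F_\rho)=F_0+sK/\rho^2$. Hence, for $0<\delta\le1/C_2$,
\begin{equation}\label{eq:orlicz}
|u|\,G(\delta|u|/K)\le F_0|u|+\delta u^2/\rho^2\le F_0|u|+C\delta\mu^2 .
\end{equation}
Together with \eqref{eq:global}, \eqref{eq:FS} and \eqref{eq:index}, this proves \eqref{eq:onwindow}.

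\textbf{Step 4: time averages.} Fix $i$, write $A:=A_{\rho_i}$, and let $\psi:=(\rho_i^2+|x-x_0|^2)^{1-N/2}$. This function is superharmonic. On $B_{\rho_i}$ it satisfies $\psi\ge c\rho_i^{2-N}$ and $-\Delta\psi\ge c\rho_i^{-N}$.

In \eqref{eq:mult}, estimate $g(v)u$ by \eqref{eq:young} with $\delta/K$ in place of $\delta$, and then by \eqref{eq:orlicz}. For a small fixed $\delta$, the term $C\delta\int\psi\mu^2$ is absorbed by means of \eqref{eq:FS}. We obtain
\[
\int_0^LE_{\rho_i}\,dt\le C\sup_{[0,L]}\int\psi|uv|+C\int_0^L\!\!\int_\Omega\psi\big(K+Kj(v)+(1+|h|)|u|\big).
\]
We have $\psi\le1+C\sum_{l\le i}\rho_l^{2-N}\one_{B_{\rho_l}}$, and the numbers $A_{\rho_l}\ge cK$ grow geometrically in $l$. So \eqref{eq:global} and \eqref{eq:morrey} give
\[
\int_\Omega\psi\le C,\qquad\int\psi|uv|+\int_0^L\!\!\int\psi j(v)\le CA^2,\qquad\int\psi(1+|h|)|u|\le C(1+\|h\|)A .
\]
For the last bound we used H\"older's inequality on each ball and $\rho_l^{2-N/k}\le1$. The same computation applies to $\psi=1$, with $K$ in place of $A$. Since $\eta\le1/\nu$, the outcome is
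\begin{equation}\label{eq:avg}
\avg_{[0,L]}e_i\le C/\nu,\qquad\avg_{[0,L]}\|U\|^2\le CK^2/\nu .
\end{equation}

\textbf{Step 5: conclusion.} Given $x_0$ and $i$, the first estimate in \eqref{eq:avg} provides $t_0\in[0,L]$ with $\sum_{l<i}2^{l-i}e_l(t_0)\le C/\nu$. Then \eqref{eq:prop} yields $e_i(L)\le C(\nu^{-1}+\nu\eta)$. In the same way, the second estimate in \eqref{eq:avg} and \eqref{eq:energy} yield $\|U(L)\|^2\le CK^2(\nu^{-1}+\nu\eta)$. Choose $\nu$ large, and then $C_*$ so large that $\nu\eta$ is small. By the last inequality in \eqref{eq:Aprop}, $U(L)\in\Mc_{K/2}$.
\end{proof}

\subsection{Proof of the stability statements}

\begin{proposition}\label{prop:siss}
Let Assumption~\ref{ass} hold.
\begin{enumerate}[(i)]
\item If \eqref{eq:B} holds, then $\Sigma$ is sISS.
\item If $G(s)=O(s^{(N+2)/(N-2)})$, then $\Sigma$ is ISS.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $U_0\in\Mc_{K_1}$ be smooth, and put $K_*:=C_*(1+\max\{1,\|h\|^2\})$. Let $l\ge0$ be minimal with $2^lK_*\ge K_1$. Apply Proposition~\ref{prop:half} with $K=2^lK_*,2^{l-1}K_*,\dots,K_*$, and from then on repeatedly with $K=K_*$. It follows that \eqref{eq:onwindow} holds with $K=K_*$ for all $t\ge4\nu K_1$. If $U_0=0$, it holds for all $t\ge0$.

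For $\|h\|\le1$ this gives $\int|u|G(|u|)\le C$. For $s\ge S\ge v_0$ and $\delta\le1$ we have $G(\delta s)\le F_0+\delta G(s)$. Therefore
\[
\int|u|\,G(\delta|u|)\le|\Omega|\,S\,G(\delta S)+C\big(F_0/G(S)+\delta\big).
\]
The infimum of the right-hand side over $S$ tends to zero with $\delta$. So Lemma~\ref{lem:ult} applies.

(ii) If $\|\nabla u\|_{L^2}\le CK$ and $\delta\le1\le K$, the Sobolev inequality gives $\int|u|G(\delta|u|/K)\le C\int|u|+C\delta\int|\nabla u|^2$. This replaces \eqref{eq:orlicz}. Steps 4 and 5, with $\psi=1$ only, then prove Proposition~\ref{prop:half} for the balls $\{\|U\|\le K\}$ in place of $\Mc_K$. Now argue as in (i). The time $t(U_0)$ is at most $4\nu\|U_0\|$, so Lemma~\ref{lem:ult} gives ISS.
\end{proof}

\section{Counterexamples}\label{sec:counter}

\subsection{Supercritical growth excludes uniform decay}

\begin{lemma}\label{lem:notugas}
If $G(s)s^{-(N+2)/(N-2)}$ is unbounded as $s\to\infty$, then $\Sigma$ is not 0-UGAS.
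\end{lemma}

\begin{proof}
There is a sequence $F\to\infty$ along which $a(F)F^{-(N-2)/(N+2)}\to0$. After passing to a subsequence, and changing the sign of $u$ if necessary, we may assume $g(a(F))=F$. Let $\lambda:=F^{-2/(N+2)}$, take a ball $B_\lambda\subset\Omega$, and let $u_0\in H^1_0$ solve $\Delta u_0=F\one_{B_\lambda}$. Then $U_0:=(u_0,0)\in D$. We have $c\le\|U_0\|\le C$, by testing with a bump function on $B_\lambda$ and by the Sobolev inequality.

The solution with $h=0$ and initial state $U_0$ satisfies
\[
\frac12\frac d{dt}\|U-U_0\|^2=\int(F\one_{B_\lambda}-g(v))v\le Fa(F)|B_\lambda|=Ca(F)F^{-(N-2)/(N+2)} .
\]
So $\|U(t)-U_0\|\to0$ along the sequence, for each fixed $t$. This contradicts 0-UGAS.
\end{proof}

\subsection{Failure of the balance condition implies resonance}

\begin{proposition}\label{prop:res}
Let Assumption~\ref{ass} hold with $m>\frac{N+1}{N-1}$. If \eqref{eq:B} fails, then $\Sigma$ is resonant.
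\end{proposition}

The idea is as follows. A converging wave train moves slowly upwards most of the time and falls back in short spikes. Near its focus the upward motion meets a large friction force, while the spikes meet almost none. The mean force holds a dent. One dent stores little energy, so we superpose many trains. The mismatch between a velocity $w$ and a force $\zeta$ is measured by
\[
\Gamma(w,\zeta):=(g(w)-\zeta)(w-g^{-1}(\zeta))\ge0 .
\]
The product $(g(v)-\zeta)(v-w)$ is negative only for $v$ between $w$ and $g^{-1}(\zeta)$. Therefore
\begin{equation}\label{eq:P}
P:=(g(v)-\zeta)(v-w)+\Gamma(w,\zeta)\ge0\qquad\text{for all }v,w,\zeta\in\R .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:res}]
Fix $\eps_0>0$. We prove the following claim: \emph{for every $M_0$ there is an input with $|h|\le\eps_0$, smooth in time, for which no strong solution satisfies $\sup_t\|U(t)\|\le M_0$.}

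By \eqref{eq:contr} and density, every trajectory with this input then exceeds $M_0-1$ at some time. Start from zero and apply the inputs for $M_0=2,3,\dots$ one after another, each until this happens. The switching times tend to infinity by \eqref{eq:contr}. The resulting trajectory is unbounded, and by \eqref{eq:contr} so are all trajectories with the same input.

Put $d:=(N-1)/2$, so that $d(m-1)>1$.

\textbf{Step 1: parameters.} Take a sequence $F\to\infty$ with $\Lambda:=b^2/(aF)\to\infty$, where $a=a(F)$ and $b=b(F)$. As before we may assume $g(a)=F$ and $g(-b)=-F$. Let
\[
q:=\lceil\Lambda^{-1/4}b/a\rceil,\qquad\lambda:=(q+1)a/F .
\]
Then
\begin{equation}\label{eq:param}
q\to\infty,\qquad\lambda^2F/a\to\infty,\qquad\lambda F/b\to0,\qquad qa\lambda^d\to0,\qquad\lambda^NFa\to0 .
\end{equation}
The first two limits follow from $q^2a/F\ge\Lambda^{1/2}$ and $a/F\to0$. The third follows from the definition of $q$. For the fourth, $qa\lambda^d\le b(b/F)^d\le CF^{(1+d)/m-d}$. Finally, $\lambda^NFa=(q+1)a^2\lambda^{2d}$.

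Along a subsequence, $g(a\,\cdot)/F$ converges locally uniformly to a function $\bar g$. It vanishes on $(-\infty,0]$, since $a/b\to0$. On $(0,\infty)$ it satisfies \eqref{eq:index}, and $\bar g(1)=1$. In particular $\bar g$ is locally Lipschitz. The inverse functions converge locally uniformly on $[0,\infty)$. For nonnegative arguments define $\bar\Gamma$ like $\Gamma$, with $\bar g$ in place of $g$.

\textbf{Step 2: the profile.} Let $\Tc\alpha:=2\alpha'+(N-1)\alpha/s=2s^{-d}(s^d\alpha)'$. We show that for each $\delta\in(0,1)$ there are $s_1<\frac12$, $R\ge4$ and $\alpha\in C^{1,1}_{\rm loc}(0,\infty)$ such that
\begin{enumerate}[(a)]
\item $0\le\alpha\le s^{-d}$ and $\Tc\alpha\ge0$; $\alpha=0$ on $(0,s_1]$; $\Tc\alpha=0$ on $[R,\infty)$;
\item on $[1,2]$ we have $\Tc\alpha=\bar g(\alpha)$ and $\alpha\ge c$, with $c$ independent of $\delta$;
\item $\int_0^R\bar\Gamma(\alpha,\Tc\alpha)s^{N-1}ds\le\delta^2$ and $R^{1-d(m-1)}\le\delta^2$.
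\end{enumerate}
Let $0\le\chi_R\le1$ be smooth, equal to $1$ on $(0,R/2]$ and to $0$ on $[R,\infty)$. Solve $\Tc\alpha_*=\chi_R\,\bar g(\alpha_*)$ with $\alpha_*=c_0s^{-d}$ on $[R,\infty)$, where $c_0\le1$. The solution exists on $(0,\infty)$, and $0<s^d\alpha_*\le c_0$. For $s\ge1$ we have $2(s^d\alpha_*)'\le c_0^ms^{-d(m-1)}$. So $s^d\alpha_*\ge c_0/2$ there, for a small $c_0$ that does not depend on $R$.

On $(0,1]$ we have $(s^{N-1}\alpha_*^2)'=s^{N-1}\alpha_*\bar g(\alpha_*)$, so the right-hand side is integrable. Put $\kappa:=s\bar g(\alpha_*)/\alpha_*$. Then $s\alpha_*'/\alpha_*=\kappa/2-d$. While $\kappa$ is below a small constant, both $\alpha_*$ and $s\alpha_*^{m-1}$ decrease in $s$. Then $\kappa=s\alpha_*^{m-1}\cdot\bar g(\alpha_*)/\alpha_*^m$ decreases too. Since $\kappa(1)>0$, it follows that $\kappa$ has a positive lower bound on $(0,1]$.

Now let $\alpha:=\chi(s/s_1)\alpha_*$, where $\chi$ increases smoothly from $0$ to $1$ on $[1,2]$. On $[s_1,2s_1]$ the lower bound for $\kappa$ gives $0\le\Tc\alpha\le C\bar g(\alpha_*)$. Thus $\bar\Gamma(\alpha,\Tc\alpha)\le C\alpha_*\bar g(\alpha_*)$ there. On $[R/2,R]$ we have $s^{N-1}\bar\Gamma(\alpha,\Tc\alpha)\le s^{-d(m-1)}$. On the rest of $(0,R)$ the integrand in (c) vanishes. So (c) holds if $R$ is large and then $s_1$ is small.

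From now on, $c$ and $C$ may depend on $\eps_0$ but not on $\delta$ or $F$. The symbol $o(1)$ refers to $F\to\infty$ with $\delta$ fixed, uniformly in $x$.

\textbf{Step 3: the wave trains.} Fix a closed cube in $\Omega$ at distance more than $2r_0$ from $\partial\Omega$. Divide it into $n$ congruent cubes, with side $\ell$ and centers $x_i$, where
\begin{equation}\label{eq:n}
n\lambda^NFa=\delta^2+o(1).
\end{equation}
Then $\ell\to0$ and $\ell/\lambda\to\infty$. For large $F$ the balls $B_{R\lambda}(x_i)$ are disjoint and $R\lambda<r_0$. Let $O$ be their union, and $r_i:=|x-x_i|$.

Let $\Theta$ be the $1$-periodic function equal to $-q$ on $[0,\frac1{q+1})$ and to $1$ on $[\frac1{q+1},1)$. It has mean zero and mean square $q$. Let $\hat\Theta$ be a primitive of $\Theta$. For small $\eps>0$ put $\eps_i:=\eps(q+1)^{1-i}$ and $\Theta_i:=\Theta((t+r_i)/\eps_i)$.

We write $\Ex$ for the mean in $t$ over the common period $\eps$. For fixed $x$, the function $\Theta_i$ is constant on consecutive intervals of length $\eps_{i+1}$, and $(\Theta_{i+1},\dots,\Theta_n)$ has period $\eps_{i+1}$. Hence $\Theta_1,\dots,\Theta_n$ are independent random variables.

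Let $0\le\chi_0\le1$ be smooth, equal to $1$ on $[0,r_0]$ and to $0$ on $[2r_0,\infty)$. Put
\[
\alpha_i:=a\,\alpha(r_i/\lambda)\chi_0(r_i),\qquad\hat u_i:=\eps_i\alpha_i\hat\Theta((t+r_i)/\eps_i),\qquad w_i:=\partial_t\hat u_i=\alpha_i\Theta_i .
\]
In the sense of distributions,
\[
(\partial_t^2-\Delta)\hat u_i=-\frac a\lambda(\Tc\alpha)(r_i/\lambda)\,\Theta_i+h_i-\eps_i(\Delta\alpha_i)\hat\Theta,\qquad h_i:=-2a\,\alpha(r_i/\lambda)\chi_0'(r_i)\Theta_i .
\]
Here $\frac a\lambda\Theta_i=F\one_{\{\Theta_i=1\}}-\frac q{q+1}F$. Let $\bar u\in H^1_0$ solve $\Delta\bar u=\frac q{q+1}F\sum(\Tc\alpha)(r_i/\lambda)$. Then $\hat u:=\bar u+\sum\hat u_i$ has velocity $w:=\sum w_i$, and
\begin{equation}\label{eq:approx}
\hat u_{tt}-\Delta\hat u+\zeta_0=\hat h+e_0,\qquad\zeta_0:=F\sum(\Tc\alpha)(r_i/\lambda)\one_{\{\Theta_i=1\}},\quad\hat h:=\sum h_i .
\end{equation}
For each $F$ we choose $\eps$ so small that $\sup|e_0|=o(1)$.

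\textbf{Step 4: moments.} Define $\Phi_\pm(s):=s|g(\pm s)|$ for $s\ge v_0$, and $\Phi_\pm(s):=\Phi_\pm(v_0)(s/v_0)^4$ for $0\le s\le v_0$. Both functions are admissible in \eqref{eq:burk}, and $\Phi_\pm(s)/s^2$ increases. By (a) and \eqref{eq:n},
\begin{equation}\label{eq:var}
\Ex w_i^2=q\alpha_i^2\le\lambda^NFa\,r_i^{1-N}\le2\delta^2n^{-1}r_i^{1-N},\qquad\text{so}\quad\Ex\int w^2\le C .
\end{equation}
For $x\in\Omega$ let $x_{i(x)}$ be a nearest center, and put $S:=w-w_{i(x)}$. All other centers have $r_i\ge\ell/2$. Comparison of the sum with an integral gives $\Ex S^2\le C\delta^2$.

For these other centers, $w_i\le\alpha_i\le C\ell^{1/2}\le\delta$ when $F$ is large. The inequality $e^s\le1+s+s^2$ for $s\le1$ gives $\Ex e^{S/\delta}\le C$. Hence
\begin{equation}\label{eq:up}
\Ex\,\Phi_+(S_+)\le C\delta^4 .
\end{equation}

Next, $|w_i|\le\sigma(r_i)$ with $\sigma(r):=qa(\lambda/r)^d$. For $r\ge s_1\lambda$ and large $F$ we have $\sigma(r)\le b$, and then \eqref{eq:index} gives
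\[
\frac{\Phi_-(\sigma)}{\sigma^2}\le\frac Fb\Big(\frac\lambda r\Big)^{d(m-1)}+C\min\{1,\sigma^2\}.
\]
By \eqref{eq:param}, the integral of the right-hand side over $s_1\lambda\le r\le2r_0$ tends to zero. With \eqref{eq:var} this shows $\sum_i\Ex\int\Phi_-(|w_i|)=o(1)$. Applying \eqref{eq:burk} to $S$, we get
\begin{equation}\label{eq:down}
\Ex\int\Phi_-(|w|)\le C\delta^4+o(1).
\end{equation}
Finally, $\Ex\hat h^2\le C\delta^2$ and $|h_i|\le Cqa\lambda^d=o(1)$. So \eqref{eq:burk} gives $\Ex\hat h^8\le C\delta^8+o(1)$.

\textbf{Step 5: the input and the mismatch.} Put $\zeta:=\zeta_0$ on $O$, and $\zeta:=g(w)\one_{\{|g(w)|\le\eps_0/2\}}$ on $\Omega\setminus O$. The function $\hat h\one_{\{|\hat h|\le\eps_0/2\}}+\zeta-\zeta_0$ is periodic and bounded by $\eps_0$. Let $h$ be a sufficiently close mollification of it in time. By \eqref{eq:approx},
\begin{equation}\label{eq:e}
\hat u_{tt}-\Delta\hat u+\zeta=h+e,\qquad\Ex\int e^2\le C\delta^8+o(1).
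\end{equation}
We claim that
\begin{equation}\label{eq:gap}
\Ex\int_\Omega\Gamma(w,\zeta)\le C\delta^4+o(1).
\end{equation}

On $\Omega\setminus O$, either $\Gamma=0$, or $|g(w)|>\eps_0/2$ and $\Gamma=g(w)w$. Thus $\Gamma\le C(\Phi_-(|w|)+\Phi_+(S_+)+\Phi_+(\alpha_{i(x)}))$. For $s\le a$ we have $\Phi_+(s)\le aF(s/a)^{m+1}+Cs^2$. Hence, by (c) and \eqref{eq:var},
\[
\sum_i\int_{\{r_i\ge R\lambda\}}\Phi_+(\alpha_i)\le Cn\lambda^NFa\,R^{1-d(m-1)}+C/q\le C\delta^4+o(1).
\]

For $x\in B_{R\lambda}(x_i)$ we have $i(x)=i$. The event $\mathcal G:=\{\Theta_i=1,\ |S|\le\sqrt a\}$ has probability $1-o(1)$. On $\mathcal G$ we have $w/a=\alpha+o(1)$ and $\zeta/F=\Tc\alpha$, evaluated at $r_i/\lambda$. So $\Gamma=aF(\bar\Gamma(\alpha,\Tc\alpha)+o(1))$. By (c) and \eqref{eq:n}, this contributes at most $C\delta^4+o(1)$.

Off $\mathcal G$ we use
\[
\Gamma\le C_\delta F(a+|S|)+C\big(\Phi_-(|w|)+\Phi_+(S_+)\big).
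\]
To verify this, suppose first that $\Theta_i=-q$. Then $\zeta=0$ and $w\le S$, so $\Gamma=g(w)w$ obeys the bound. If $\Theta_i=1$, then $-|S|\le w\le C_\delta a+S_+$, and $0\le\zeta\le C_\delta F$, $g^{-1}(\zeta)\le C_\delta a$. For $w\ge0$ use $\Gamma\le g(w)w+\zeta g^{-1}(\zeta)$. For $w<0$ expand the product and use $C_\delta a|g(w)|\le g(w)w+C_\delta aF$.

Since $\Ex[(a+|S|)\one_{\mathcal G^c}]=o(a)$ and $|O|\le C_\delta/(aF)$, the first term of the bound contributes $o(1)$. Now \eqref{eq:up} and \eqref{eq:down} prove \eqref{eq:gap}.

\textbf{Step 6: comparison with a true solution.} Suppose that a strong solution with input $h$ satisfies $\|U(t)\|\le M_0$ for all $t$. By \eqref{eq:e},
\[
\frac12\frac d{dt}\|U-(\hat u,w)\|^2+\int(g(v)-\zeta)(v-w)=-\int e\,(v-w).
\]
This is justified by mollifying $\hat u$ in time, because $w$ is bounded and $g(v)$ is integrable on bounded time intervals. Denote by $[\,\cdot\,]$ the upper limit of the means over $[0,t]$ as $t\to\infty$. By \eqref{eq:energy}, $[\int v^2]\le C$. So \eqref{eq:var}, \eqref{eq:e} and \eqref{eq:gap} show that the function $P$ from \eqref{eq:P} satisfies
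\begin{equation}\label{eq:Psmall}
\Big[\int P\Big]\le C\delta^4+o(1).
\end{equation}

We bound $g(v)$ from below on the shells $\lambda\le r_i\le2\lambda$. On $\mathcal G$, property (b) and \eqref{eq:index} give $\zeta\ge cF$ and $w-g^{-1}(\zeta/2)\ge ca$. If $g(v)\le\zeta/2$, then $P\ge ca(\zeta-g(v))$. In either case $g(v)\ge cF-CP/a$.

Off $\mathcal G$ we still have $\zeta\ge0$. If $v\le-w_--a$, then $P\ge a|g(v)|$. Otherwise $g(v)\ge-\Phi_-(w_-+a)/a$. Since $\Phi_-(a)/a=|g(-a)|=o(F)$, we have in all cases
\[
g(v)\ge cF\one_{\mathcal G}-o(F)-\frac Ca\big(P+\Phi_-(|w|)\big).
\]

Let $\Psi:=\sum_i\psi_0(r_i/\lambda)$, where $\psi_0\in C_c^\infty(1,2)$ is fixed, nonnegative and nonzero. By \eqref{eq:n}, \eqref{eq:down} and \eqref{eq:Psmall},
\[
a\Big[\int g(v)\Psi\Big]\ge c\delta^2-C\delta^4-o(1).
\]
On the other hand, $\int|\nabla\Psi|^2\le Cn\lambda^{N-2}$. Testing \eqref{eq:wave} with $\Psi$ therefore gives
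\[
a\Big[\int g(v)\Psi\Big]\le aM_0\|\nabla\Psi\|_{L^2}+a\eps_0\int\Psi\le CM_0(\lambda^2F/a)^{-1/2}+C/F=o(1).
\]
If $\delta$ is chosen small and then $F$ large, these two estimates contradict each other. This proves the claim.
\end{proof}

\begin{remark}\label{rem:softer}
The negative branch of $g$ entered the proof only through upper bounds for $|g|$. Let $g(v)=v_+^p-v_-^m$ with $1<m\le\frac{N+1}{N-1}$ and $(N-3)p>N+1$. Then we can choose $\tilde m$ with $\frac{N+1}{N-1}<\tilde m<\frac{2p}{p+1}$. Define $b$ and $\Phi_-$ from $v_+^p-v_-^{\tilde m}$, and use $\tilde m$ in place of $m$. Since $|g(-s)|\le s^{\tilde m}$ for $s\ge1$, the proof applies to $g$. This completes Corollary~\ref{cor}(iii).
\end{remark}

\section{Dampings of arbitrary growth}\label{sec:fast}

In this section $N=3$ and $|v|^{m+1}\le C(1+g(v)v)$ with $m>5$. The key to Theorem~\ref{thm:fast} is a maximum principle for the displacement.

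\begin{proposition}\label{prop:max}
Consider a strong solution on $I=[t_0,T]$, where $|I|\ge2$, and suppose that $|u|\le\kappa$ on $[t_0,t_0+2]\times\Omega$. Put $\Dc:=\|U(t_0)\|^2+|I|(1+\|h\|^2)$. Then
\[
\|u(T)\|_{L^\infty}\le(\kappa+2-|I|)_++C\sqrt\Dc .
\]
\end{proposition}

\begin{proof}
Let $\ell(t):=(\kappa+2-|I|)_++T-t$. Then $\ell\ge0$ on $I$, and $\ell\ge\kappa$ on $[t_0,t_0+2]$. By symmetry it suffices to show that
\[
Y(x):=\max_{t_0+1\le t\le T}(u(t,x)-\ell(t))_+\le C\sqrt\Dc .
\]
Put $\sigma:=1-6/(m+1)>0$. Fix a ball $B_\rho$ with $\rho\le\frac12$, and let $\tau:=\rho^{1+\sigma/2}$. By \eqref{eq:energy} and H\"older's inequality,
\begin{equation}\label{eq:holder}
\sup_I\|U\|^2\le C\Dc,\qquad\int_I\int_{B_\rho}(1+v^2)\le C\rho^{2+\sigma}\Dc=C\tau^2\Dc .
\end{equation}

\textbf{Step 1: fast oscillations.} Let $\beta(v',v):=j(v')-j(v)-g(v)(v'-v)\ge0$, and
\[
\mathcal B(t):=\frac1\tau\int_t^Te^{(t-t')/\tau}\beta(v(t'),v(t))\,dt' .
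\]
Use Lemma~\ref{lem:identity} with $\Pi=0$ and $\psi=\chi^2$, where $\chi\in C_c^\infty(B_\rho)$ equals $1$ on $B_{\rho/2}$ and $|\nabla\chi|\le C/\rho$. We have
\[
g(v)(v-W)\ge\mathcal B+j(v)-\frac1\tau\int_t^Te^{(t-t')/\tau}j(v(t'))\,dt'.
\]
The last two terms together have nonnegative integral over any interval $[s,T]$. So \eqref{eq:identity}, \eqref{eq:jensen} and \eqref{eq:holder} give
\[
\Xi(s):=\int_s^T\!\!\int\psi\big(\tfrac\tau2|\nabla W|^2+\mathcal B\big)\le Q(s)+C\tau\Dc .
\]
The function $y$ is an average of values of $u$, so $\int|\nabla y|^2\le C\Dc$. In particular $\Xi(t_0)\le C\Dc$. Moreover, $|\nabla u|^2-|\nabla y|^2=\tau^2|\nabla W|^2-\tau\partial_t|\nabla y|^2$. With \eqref{eq:holder} we obtain
\[
\int_{t_0}^{t_0+1}Q\,ds\le\tau\,\Xi(t_0)+C(\tau+\tau^2+\tau^2/\rho)\Dc\le C\tau\Dc .
\]
Since $\Xi$ is nonincreasing, $\Xi(t_0+1)\le C\tau\Dc$.

\textbf{Step 2: the running maximum.} Consider the grids $s_n=s_0+n\tau\le T$, $n\ge0$, with $s_0\in[t_0+1,t_0+1+\tau]$. Averaging over $s_0$ gives a grid with $\sum_n\tau^2\int\psi|\nabla W(s_n)|^2\le C\tau\Dc$.

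For $n\ge2$, let $\omega_n\ge0$ be smooth and supported in $(s_{n-2},s_{n-1})$, with integral one and $\tau\omega_n+\tau^2|\omega_n'|\le C$. Put $u_n:=u(s_n)$ and $\bar u_n:=\int\omega_nu\,dt$. Since $u=y-\tau W$ and $y_t=W$,
\begin{equation}\label{eq:un}
\sum_n\int\psi|\nabla(u_n-\bar u_n)|^2\le C\tau\Dc .
\end{equation}

Let $Y^\tau:=\max_n(u_n-\ell(s_n))_+\in H^1_0(\Omega)$. For $r\in(\rho/4,\rho/2)$ put $z:=Y^\tau-\Pi_rY^\tau$. By \eqref{eq:harm}, $z\ge0$. Define
\[
p_n:=\max_{l\le n}(u_l-\ell(s_l)-z)_+,\qquad f_n:=p_n-p_{n-1}.
\]
Then $p_0=p_1=0$, and the last of the $p_n$ is $p_*:=(\Pi_rY^\tau)_+$. Hence all $p_n$ lie in $H^1_0(B_r\cap\Omega)$. Also
\begin{equation}\label{eq:fn}
0\le f_n\le\int_{s_{n-1}}^{s_n}(v+1)_+\,dt .
\end{equation}
Where $f_n>0$ we have $p_n=u_n-\ell(s_n)-z$, and $z$ is orthogonal to $f_n$. So $\int\nabla p_n\cdot\nabla f_n=\int\nabla u_n\cdot\nabla f_n$. The left-hand side equals $\frac12\int(|\nabla p_n|^2-|\nabla p_{n-1}|^2+|\nabla f_n|^2)$. Sum over $n$, use \eqref{eq:un}, and test \eqref{eq:wave} with $\omega_nf_n$. This gives
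\[
\frac12\int|\nabla p_*|^2\le C\tau\Dc+\sum_n\int\nabla\bar u_n\cdot\nabla f_n=C\tau\Dc+\sum_n\iint\big(\omega_nh+\omega_n'v-\omega_ng(v)\big)f_n .
\]
By \eqref{eq:fn} and \eqref{eq:holder}, the terms $\omega_nh$ and $\omega_n'v$ contribute at most $C\tau\Dc$. For the friction, note that $(g(-1)-g(v))_+(v'+1)_+\le\beta(v',v)$. With \eqref{eq:fn} this yields
\[
-g(v(t))f_n\le|g(-1)|f_n+\int_{s_{n-1}}^{s_n}\beta(v(t'),v(t))\,dt' .
\]
This bound also shows that the Brezis--Browder theorem applies to $f_n$. The friction thus contributes at most $C\int p_*+C\,\Xi(t_0+1)$.

By Poincar\'e's inequality, $\int p_*\le C\rho^{5/2}\|\nabla p_*\|_{L^2}$. It follows that $\int|\nabla p_*|^2\le C\tau\Dc$ and $\avg_{B_r}p_*\le C\rho^{\sigma/4}\sqrt\Dc$.

\textbf{Step 3: summation over scales.} Since $Y^\tau\le z+p_*$, inequality \eqref{eq:harm} gives
\[
\avg_{B_r}Y^\tau\le\avg_{\partial B_r}Y^\tau+C\rho^{\sigma/4}\sqrt\Dc .
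\]
We integrate this in $r$ as in the proof of Proposition~\ref{prop:step}. We also use $0\le Y-Y^\tau\le\tau+(\tau\int_Iv^2dt)^{1/2}$ and \eqref{eq:holder}. The result is
\[
\avg_{B_{\rho/4}}Y\le\avg_{B_{\rho/2}}Y+C\rho^{\sigma/4}\sqrt\Dc .
\]
Summation over dyadic $\rho$ gives $Y\le C\int Y+C\sqrt\Dc$ at Lebesgue points. Finally, repeat Steps 1 and 2 on all of $\Omega$, with $\psi=1$, $\tau=\frac12$ and $z=0$. This gives $\int|\nabla Y^{\tau}|^2\le C\Dc$, and so $\int Y\le C\sqrt\Dc$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
By Lemma~\ref{lem:notugas}, $\Sigma$ is not ISS. To prove sISS, call a time $s$ \emph{$K$-good} if $\|U(s)\|\le K$ and $|u|\le K$ on $[s,s+2]\times\Omega$. Let $s$ be $K$-good. Put $\eta:=(1+\|h\|^2)/K$, and assume $\nu\ge2$ and $\nu\eta\le1$.

By \eqref{eq:energy} and Proposition~\ref{prop:max}, $\|U\|+\|u\|_{L^\infty}\le CK$ on $[s,s+3\nu K]$. Hence $|g(v)u|\le CK(1+g(v)v)$ there. Now \eqref{eq:mult} with $\psi=1$ provides $t_0\in[s,s+\nu K]$ with $\|U(t_0)\|^2\le CK^2/\nu$. Apply \eqref{eq:energy} and Proposition~\ref{prop:max} again, starting at $t_0$. For large $\nu$ this gives
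\[
\|U(T)\|^2+\|u(T)\|_{L^\infty}^2\le CK^2(\nu^{-1}+\nu\eta)\qquad\text{for }T\in[s+2\nu K,\,s+2\nu K+2].
\]
So there are $\nu$ and $C_*$ such that $s+2\nu K$ is $K/2$-good whenever $K\ge C_*(1+\|h\|^2)$.

Let $U_0=(u_0,u_1)$ be smooth. Extend the solution to $t<0$ by $\chi(t)(u_0+tu_1)$, where $\chi$ is smooth, equals $1$ near $0$ and vanishes for $t\le-1$. The extension is a strong solution, with a bounded input for $t<0$. Proposition~\ref{prop:max} with $t_0=-3$ and $\kappa=0$ shows that the time $0$ is $K$-good for $K=C(U_0)+C(1+\|h\|)$, where $C(0)=0$.

After enlarging $C_*$, we iterate as in the proof of Proposition~\ref{prop:siss}. This yields $\|U(t)\|+\|u(t)\|_{L^\infty}\le C(1+\|h\|^2)$ for $t\ge t(U_0)$, with $t(0)=0$. Lemma~\ref{lem:ult} applies.
\end{proof}

\section{Conclusion and relation to previous results}

For dampings that satisfy Assumption~\ref{ass} with $m>(N+1)/(N-1)$, and inputs bounded in $L^k$ with $k\ge2N/3$, we have determined the place of the wave equation in the hierarchy of \cite{MiW18}. It is ISS exactly under the Sobolev growth condition used in \cite{Har85,Har19}. It is sISS exactly under the balance condition \eqref{eq:B}. In all remaining cases it is resonant. For this class each of AG and UGS alone implies sISS, although for general systems even their combination is weaker than sISS \cite{Sch19}.

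Three questions are not settled here. First, for $m\le(N+1)/(N-1)$ the balance condition is sufficient, but we do not know the exact criterion beyond the cases in Corollary~\ref{cor}. In dimension three this concerns dampings that are not superquadratic in one direction. Second, for $N\ge4$ our sufficiency proof does not cover inputs that are merely bounded in $L^2(\Omega)$. Third, without a polynomial upper bound on $g$ we have only the sufficient condition of Theorem~\ref{thm:fast}.

\end{document}
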